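\documentclass[11pt]{amsart}
\usepackage{mathtools,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cC{\mathcal C}\def\cI{\mathcal I}\def\cJ{\mathcal J}\def\cK{\mathcal K}
\def\cM{\mathcal M}\def\cO{\mathcal O}\def\cS{\mathcal S}
\def\P{\mathsf P}\def\E{\mathsf E}\def\R{\mathbb R}
\def\ud{\mathrm d}\def\e{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Limits of regularity in a stopper vs.\ singular-controller game]{The limits of global regularity in a\\ stopper vs.\ singular-controller game with L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35R35, 49N60, 60G40, 60G51, 91A15, 93E20}
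\keywords{singular control, optimal stopping, zero-sum games, L\'evy processes, smooth-fit}

\begin{document}

\begin{abstract}
We consider a zero-sum game between a stopper and a singular-controller on the real line, with a finite horizon and a smooth payoff which is strictly convex in the state and monotone in time. For diffusive dynamics, Bovo and Milazzo proved that the value $v$ is of class $C^1$ and that $v_{xx}$ and $v_{tx}$ are continuous across the controller's boundary.

We ask how far this extends when the noise is a square-integrable L\'evy process. Under a smoothness condition on the process, it holds if and only if the paths have unbounded variation. It fails for every process of bounded variation, even if the origin is regular for both half-lines. For symmetric tempered stable noise of index $\beta$, the two derivatives jump at every point of the boundary if $\beta<1$, are continuous with no H\"older exponent valid along the whole boundary if $\beta=1$, and vanish there with exponent $\beta/2$ if $\beta>1$. Finally, given any modulus of continuity, we construct a noise for which they are continuous but violate that modulus at every point of the boundary.
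\end{abstract}

\maketitle

\section{Introduction}

In a stopper vs.\ singular-controller game, one player displaces a random process at a proportional cost, while the other decides when the game ends and collects the accumulated payoff. Bovo, De Angelis and Issoglio \cite{BDI} showed that, for non-degenerate diffusions, the finite-horizon game has a value $v$ in a Sobolev class. In one dimension, with a payoff which is convex in the state and monotone in time, Bovo and De Angelis \cite{BD} described optimal play by two non-decreasing curves: the stopper stops below $a$ and the controller reflects the state at $b$. Bovo and Milazzo \cite[Th.\ 3.8]{BM} then proved that
\begin{equation}\label{eq:BM}
v\in C^1([0,T)\times\R)\qquad\text{and}\qquad v_x\in C^1(\cC\cup\inter(\cS)),
\end{equation}
where $\cC$ is the region above $a$ and $\cS$ is its complement. The delicate part of their proof concerns $b$. This boundary moves \emph{away} from the process as time passes, so it is not clear that a path started on $b$ crosses it at once.

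We show that this difficulty marks a real limit of \eqref{eq:BM}. We let the state be driven by a square-integrable L\'evy process $L$ and take a smooth, strictly convex payoff with the monotonicity properties of \cite{BM} (Assumption \ref{ass:1}). If $L$ has unbounded variation and satisfies a smoothness condition (Assumption \ref{ass:2}), then \eqref{eq:BM} holds. If $L$ has bounded variation, then \eqref{eq:BM} fails, with no further condition on $L$ (Theorem \ref{thm:main}). When $L$ satisfies the smoothness condition, has small jumps of both signs and enters $(-\infty,0)$ immediately, we can say more. The boundary $b$ is then locally bi-Lipschitz, and $v_{xx}$ and $-v_{tx}$ are both comparable to the truncated mean time needed to reach $b$ (Theorem \ref{thm:rate}). This gives exact exponents for symmetric tempered stable noise. It also shows that continuity in \eqref{eq:BM} cannot be replaced by any modulus valid for the whole class (Theorem \ref{thm:ex}).

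The closest results for L\'evy noise have an infinite horizon, so that the boundaries are points. Hern\'andez-Hern\'andez and Yamazaki \cite{HY} solve the game for spectrally one-sided processes, and Noba and Yamazaki \cite{NY} solve the control problem for processes with jumps of both signs. Both papers obtain second-order smooth-fit at the barrier when the variation is unbounded. In optimal stopping, however, the usual criterion is regularity of the origin for a half-line. For the American put this is equivalent to smooth-fit in the perpetual case \cite{AK} and remains sufficient with a finite maturity \cite{LM}. Our results show that this criterion gives the wrong answer for $v_x$. Symmetric tempered stable processes of index $\beta<1$ are regular for both half-lines, yet smooth-fit fails at every point of $b$, even for time-independent data.

There is a similar contrast with nonlocal parabolic obstacle problems whose obstacle does not depend on time. There the free-boundary moves towards the process. Solutions are $C^{1,1}$ for operators of order less than one \cite{RT}. For $\sqrt{-\Delta}$, the gradient has exponent $\frac12+\frac1\pi\arctan(\text{speed})$ at regular points \cite{FRS}. In our examples $v_x$ is only Lipschitz for order less than one, and for order one the exponent is $\frac12-\frac1\pi\arctan\dot b(t)$. An exponent of this form is known from the elliptic problem with critical drift \cite{FR}. For time-dependent obstacles it is known that the time derivative can jump at first contact, and \cite{ACM} proves its H\"older continuity under a density condition on the contact set. We make no assumption on the free-boundaries.

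Three ideas in the proofs come from earlier work. Our lower bound on $v_{xx}$ is a quantitative form of the strict convexity argument in \cite[Lem.\ 5.3]{BM}. The passage from a regular boundary to $C^1$ regularity follows De Angelis and Peskir \cite{DP}. Comparing the two partial derivatives to obtain a Lipschitz boundary is the method of De Angelis and Stabile \cite{DS}. The main additional steps are the removal of the stopper's boundary by subtracting a potential (Proposition \ref{prop:rep}) and a lower bound on $-v_{tx}$ which needs no strict monotonicity of the data in time (Proposition \ref{prop:tx}). We do not treat the state-dependent coefficients allowed in \cite{BM}, nor second derivatives at $a$.

Section \ref{sec:setting} sets up the game and Section \ref{sec:main} states the results. Section \ref{sec:scheme} derives the basic properties of $v$ from a discrete-time scheme. Section \ref{sec:fail} proves the failure of \eqref{eq:BM} and Section \ref{sec:C1} its validity. The two-sided estimates and the examples are in Section \ref{sec:rate}.

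\section{Problem formulation and main assumptions}\label{sec:setting}

Let $L$ be a real L\'evy process with $\E[L_1^2]<\infty$, equipped with its augmented natural filtration. We write $\Pi$ for its L\'evy measure and $\E[\e^{i\xi L_s}]=\e^{-s\psi(\xi)}$. Fix $T>0$, $r\ge0$ and $\alpha>0$. A control $\nu$ is an adapted c\`adl\`ag process with $\nu_{0-}=0$ whose total variation satisfies $\E[|\nu|_T^2]<\infty$. The state is $X^\nu_s=x+L_s+\nu_s$. For a stopping time $\tau\le T-t$, the controller pays
\[
\cJ_{t,x}(\tau,\nu)\coloneqq\E\Big[\e^{-r\tau}g(t+\tau)+\int_0^\tau\e^{-rs}h(t+s,X^\nu_s)\,\ud s+\alpha\int_{[0,\tau]}\e^{-rs}\,\ud|\nu|_s\Big].
\]
We set $v(t,x)\coloneqq\inf_\nu\sup_\tau\cJ_{t,x}(\tau,\nu)$. The optimal stopping rule in \cite{BM} reacts to the control, and we allow the same: the lower value is $\underline v(t,x)\coloneqq\sup\inf_\nu\cJ_{t,x}(\tau(\nu),\nu)$, where the supremum is over non-anticipative maps $\nu\mapsto\tau(\nu)$. Clearly $\underline v\le v$.

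Let $\Theta(t,x)\coloneqq\dot g(t)-rg(t)+h(t,x)$. The next assumption is in force throughout the paper.

\begin{assumption}[{\bf Payoff}]\label{ass:1}
We have $g\in C^1([0,T])$ and $\Theta\in C^4([0,T]\times\R)$, and:
\begin{itemize}
\item[i)] the derivatives of $\Theta$ of orders two to four are bounded;
\item[ii)] $\Theta_x>0$, $\Theta_{xx}>0$, $\Theta_t\le0$ and $\Theta_{tx}\le0$;
\item[iii)] $\Theta\ge-K$ for some $K>0$, $\Theta(0,x)<0$ for some $x$, and $\Theta_x(T,x)\to\infty$ as $x\to\infty$.
\end{itemize}
\end{assumption}

An example is $g=0$ and $h(t,x)=\log^2(1+\e^x)-1$. We denote by $\underline\Theta$ the unique zero of $\Theta(T,\cdot)$. The following assumption is used only where stated.

\begin{assumption}[{\bf Smooth noise}]\label{ass:2}
\leavevmode
\begin{itemize}
\item[i)] There are $c,\gamma>0$ such that $\operatorname{Re}\psi(\xi)\ge c|\xi|^\gamma$ for large $|\xi|$.
\item[ii)] The measure $\Pi$ has a density $\varpi\in C^\infty(\R\setminus\{0\})$. The function $\varpi$ and each of its derivatives are bounded outside every neighbourhood of $0$.
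\end{itemize}
\end{assumption}

It covers Brownian motion with drift, the jump-diffusions of Merton and Kou, normal inverse Gaussian processes and tempered stable processes of any index in $(0,2)$. We also name two conditions:
\begin{itemize}
\item[(D)] $\inf\{s>0:L_s<0\}=0$ a.s.;
\item[(J)] $\Pi((-\eta,0))>0$ and $\Pi((0,\eta))>0$ for all $\eta>0$.
\end{itemize}

Points of the plane are written $z=(t,x)$, with $|z|=|t|+|x|$. We put $Z^z_s\coloneqq(t+s,x+L_s)$ and $L^*\coloneqq\sup_{s\le T}|L_s|$, so that $\E[(L^*)^2]<\infty$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Some known facts and the main theorems}\label{sec:main}

\subsection{Facts on L\'evy processes}
We use the following results.
\begin{itemize}
\item[(L1)] If $L$ has unbounded variation, then a.s.\ $\limsup_{s\downarrow0}L_s/s=\infty$ and $\liminf_{s\downarrow0}L_s/s=-\infty$. If $L$ has bounded variation, then $L_s/s\to d$ a.s.\ as $s\downarrow0$, where $d$ is its drift. These are theorems of Rogozin and Shtatland \cite[Ths.\ 47.1 and 43.20]{Sato}.
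\item[(L2)] If stopping times $\theta_n$ increase to $\theta$, then $L_{\theta_n}\to L_\theta$ a.s.\ on $\{\theta<\infty\}$ \cite[Sec.\ 40]{Sato}.
\item[(L3)] Under (J), $\P(\sup_{s\le T}|L_s-\phi(s)|<\eta)>0$ for all $\eta>0$ and all continuous $\phi$ with $\phi(0)=0$. For linear $\phi$ this is due to Simon, see \cite[Prop.\ 1.1]{AD}. The general case follows by piecewise linear approximation and independence of the increments.
\item[(L4)] Let $\overline Y$ be the supremum of a L\'evy process $Y$ up to an independent exponential time of mean one. Then $-\log\E[\e^{-\lambda\overline Y}]=\int_0^\infty s^{-1}\e^{-s}\,\E[1-\e^{-\lambda Y_s^+}]\,\ud s$ for $\lambda>0$ \cite[Sec.\ 45]{Sato}.
\end{itemize}
Wald's identities give
\begin{equation}\label{eq:wald}
|\E[L_\theta]|+\E[L_\theta^2]\le C\,\E[\theta]\qquad\text{for all stopping times }\theta\le T\vee1.
\end{equation}
For $\kappa\in(0,1]$ let $\rho_\kappa\coloneqq\inf\{s:s+|L_s|\ge\kappa\}$. If $\sigma$ is a stopping time and $\theta=\sigma\wedge\rho_\kappa$, then $\sigma\wedge1\le\theta+\kappa^{-2}(\theta+|L_\theta|)^2$. Hence
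\begin{equation}\label{eq:loc}
\E[\sigma\wedge1]\le C_\kappa\,\E[\sigma\wedge\rho_\kappa].
\end{equation}

\subsection{The value function and the free-boundaries}
Put $u\coloneqq v-g$. We will see that $u(t,\cdot)$ is convex. Its \emph{right} derivative is denoted by $v_x$, or by $w$ in the proofs. In $[0,T]\times\R$ we define
\[
\cC\coloneqq\{u>0\},\qquad\cS\coloneqq\cC^c,\qquad\cI\coloneqq\{v_x<\alpha\},\qquad\cM\coloneqq\cI^c.
\]
For $t<T$ let $a(t)\coloneqq\inf\{x:u(t,x)>0\}$ and $b(t)\coloneqq\sup\{x:v_x(t,x)<\alpha\}$. The next proposition is the analogue of results in \cite{BD}. It is proved in Sections \ref{sec:scheme} and \ref{sec:fail}.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{itemize}
\item[i)] We have $\underline v=v$. The function $u$ is non-negative, continuous and convex in $x$. The function $v_x$ is upper semicontinuous with values in $[0,\alpha]$. Both $u$ and $v_x$ are non-increasing in $t$.
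\item[ii)] The function $a$ is non-decreasing and $-\infty<a\le\underline\Theta$.
\item[iii)] The function $b$ is finite, continuous and non-decreasing on $[0,T)$, and $b(T-)=\infty$.
\end{itemize}
\end{proposition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} hold.
\begin{itemize}
\item[i)] Suppose that $L$ has bounded variation and drift $d$. For all $y>b(0)\vee\underline\Theta$ outside a set of Lebesgue measure at most $d^+T$, there are $t\in(0,T)$ and $c>0$ such that $b(t)=y$, $(t,y)\in\cC$ and
\begin{equation}\label{eq:kink}
v_x(t,y)-v_x(t+\eps,y-\delta)\ge c\,(\eps+\delta)\qquad\text{for all small }\eps,\delta\ge0.
\end{equation}
At such a point neither $v_{xx}$ nor $v_{tx}=\partial_tv_x$ exists.
\item[ii)] Suppose that $L$ has unbounded variation and satisfies Assumption \ref{ass:2}. Then \eqref{eq:BM} holds.
\end{itemize}
Thus, under Assumptions \ref{ass:1} and \ref{ass:2}, \eqref{eq:BM} holds if and only if $L$ has unbounded variation.
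\end{theorem}

For the quantitative statement, with $\inf\varnothing=\infty$, let
\begin{align*}
\sigma_*(z)&\coloneqq\inf\{s\ge0:Z^z_s\in\cM\},& H(z)&\coloneqq\E[\sigma_*(z)\wedge1],\\
\tau_{m,\delta}&\coloneqq\inf\{s\ge0:L_s-ms>\delta\},& V_m(\delta)&\coloneqq\E[\tau_{m,\delta}\wedge1].
\end{align*}
The function $V_m$ depends only on $L$. We measure the quality of smooth-fit by
\[
D(t,\delta)\coloneqq\frac{v_x(t,b(t))-v_x(t,b(t)-\delta)}{\delta}.
\]

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:1} and \ref{ass:2} and conditions {\rm(D)} and {\rm(J)} hold. Then $v_x$ is locally Lipschitz in $\cC$, and
\begin{equation}\label{eq:comp}
v_{xx}\asymp-v_{tx}\asymp H\qquad\text{a.e.\ on each compact subset of }\cC.
\end{equation}
For each $T'<T$ there are positive constants $m,M,c,C$ such that, for $0\le t\le t'\le T'$ and small $\delta>0$,
\begin{equation}\label{eq:rate}
m(t'-t)\le b(t')-b(t)\le M(t'-t)\qquad\text{and}\qquad c\,V_m(\delta)\le D(t,\delta)\le C\,V_M(\delta).
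\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ex}
Let Assumption \ref{ass:1} hold. In {\rm i)--iii)}, $L$ is the symmetric pure-jump process with L\'evy density $\varpi_\beta(y)=\frac1\pi|y|^{-1-\beta}\e^{-|y|}$.
\begin{itemize}
\item[i)] Let $\beta\in(0,1)$. Every point of the graph of $b$ has a neighbourhood in which $v_{xx}\ge c$ and $-v_{tx}\ge c$ a.e.\ on $\cI$, for some $c>0$. Both derivatives vanish in $\inter(\cM)$.
\item[ii)] Let $\beta=1$. Then \eqref{eq:BM} holds. At every $t$ where $b$ is differentiable, as $\delta\downarrow0$,
\[
D(t,\delta)=\delta^{\frac12-\frac1\pi\arctan\dot b(t)+o(1)}.
\]
There is no $\eta>0$ such that $v_{xx}$ or $v_{tx}$ belongs to $C^\eta_{\ell oc}(\cC)$.
\item[iii)] Let $\beta\in(1,2)$. Then \eqref{eq:BM} holds and $D(t,\delta)=\delta^{\beta/2+o(1)}$ for every $t<T$.
\item[iv)] Let $\omega:(0,1]\to(0,\infty)$ be non-decreasing with $\omega(0+)=0$. There is a symmetric $L$, depending only on $\omega$ and satisfying Assumption \ref{ass:2}, such that \eqref{eq:BM} holds and $D(t,\delta)/\omega(\delta)\to\infty$ as $\delta\downarrow0$ for every $t<T$.
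\end{itemize}
\end{theorem}

\section{Discrete-time approximation of the game}\label{sec:scheme}

Let $\Delta=T/N$, $t_k=k\Delta$ and $Q\varphi(x)=\e^{-r\Delta}\E[\varphi(x+L_\Delta)]$. We omit $N$ from the notation and write $\partial$ for the right derivative in $x$. Set $u_N=f_N=0$ and, for $k<N$,
\[
f_k\coloneqq\Delta\Theta(t_k,\cdot)+Qu_{k+1},\qquad u_k(x)\coloneqq\min_{y\le x}\{f_k^+(y)+\alpha(x-y)\}.
\]
By backward induction, $f_k$ is convex, strictly increasing, superlinear at $+\infty$ and at least $-K\Delta$. Hence $b_k\coloneqq\min\{x:\partial (f_k^+)(x)\ge\alpha\}$ is finite, and the minimum defining $u_k(x)$ is attained at $x\wedge b_k$. The function $w_k\coloneqq\partial u_k$ satisfies
\begin{equation}\label{eq:wk}
w_k=\alpha\wedge\big(\ind_{\{f_k\ge0\}}\partial f_k\big)\le\partial f_k=\Delta\Theta_x(t_k,\cdot)+Qw_{k+1}.
\end{equation}
Since $\Theta_t\le0$ and $\Theta_{tx}\le0$, a second induction gives $u_k\ge u_{k+1}$ and $w_k\ge w_{k+1}$. In particular, for $k\le N-2$, the function $f_k-f_{k+1}$ is non-negative and non-decreasing. Taking $y=x\wedge b_{k+1}$ in the definition of $u_k(x)$, we obtain
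\begin{equation}\label{eq:uk}
0\le u_k-u_{k+1}\le f_k-f_{k+1}\le C\Delta^2(1+|x|)+Q(u_{k+1}-u_{k+2}).
\end{equation}

\begin{lemma}\label{lem:conv}
We have $\underline v=v$, and $|u(t,x)-u_k(x)|\le C\sqrt\Delta\,(1+x^2)$ whenever $0\le t_k-t\le\Delta$.
\end{lemma}

\begin{proof}
The quantity $\cJ_{t,x}-g(t)$ is the payoff obtained by replacing $(g,h)$ with $(0,\Theta)$. For a non-increasing control $\nu$ write $X_j=X^\nu_{j\Delta}$, $\xi_0=\nu_0$ and $\xi_j=\nu_{j\Delta}-\nu_{(j-1)\Delta}$. For a discrete stopping time $I\le N-k$ put
\[
\cJ^\Delta(I,\nu)\coloneqq\E\Big[\sum_{j<I}\e^{-rj\Delta}\Delta\Theta(t_{k+j},X_j)+\alpha\sum_{j\le I}\e^{-rj\Delta}|\xi_j|\Big].
\]
By definition of $u_{k+j}$,
\begin{equation}\label{eq:step}
u_{k+j}(X_j-\xi_j)\le\alpha|\xi_j|+f^+_{k+j}(X_j).
\end{equation}
The state stays below $x+L^*$. In that range $|\Theta|\le CR^2$ and $|\Theta_t|+\Theta_x\le CR$, where $R=1+|x|+L^*$.

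{\bf Upper bound.} Let $\nu$ act only at the times $j\Delta$ with $j<N-k$, moving the state down to $b_{k+j}$ if it is above that level. Then \eqref{eq:step} is an equality. Since $f^+\ge f$ and $f^+\ge0$, optional stopping gives $u_k(x)\ge\cJ^\Delta(I,\nu)$ for all $I$. Given $\tau$, take $I=\lceil\tau/\Delta\rceil\wedge(N-k)$, so that $|\tau-I\Delta|\le\Delta$. The cost of control up to $\tau$ is at most the one in $\cJ^\Delta$. Moreover, $X^\nu_s-X_j=L_s-L_{j\Delta}$ on $[j\Delta,(j+1)\Delta)$, and this increment has $L^2$-norm at most $C\sqrt\Delta$. The Cauchy--Schwarz inequality gives $\cJ_{t,x}(\tau,\nu)-g(t)\le u_k(x)+C\sqrt\Delta(1+x^2)$.

{\bf Lower bound.} Deleting the increasing part of a control does not increase the payoff for any $\tau$, and it is a non-anticipative operation. So let $\nu$ be non-increasing and let $I$ be the first $j$ with $f_{k+j}(X_j)\le0$. Then \eqref{eq:step} gives $u_k(x)\le\cJ^\Delta(I,\nu)$. The cost of control in $\cJ^\Delta$ is at most the true cost up to $I\Delta$. Also, $X^\nu_s\ge X_j-|L_s-L_{j\Delta}|$ on $[(j-1)\Delta,j\Delta]$. We compare the $j$-th running term with the integral over that interval. The two unmatched end terms are $O(\Delta R^2)$. We get $\cJ_{t,x}(I\Delta,\nu)-g(t)\ge u_k(x)-C\sqrt\Delta(1+x^2)$, with $C$ independent of $\nu$.

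Thus both $v-g$ and $\underline v-g$ are within $C\sqrt\Delta(1+x^2)$ of $u_k(x)$, and $N$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic} {\rm i)} and {\rm ii)}]
Part i) follows from Lemma \ref{lem:conv} and the properties of $u_k$. Note that $w$ is an infimum of continuous difference quotients. Part i) also gives the monotonicity of $a$ and $b$.

Let $x>\underline\Theta$ and $t<T$. For $s\le\eps$, convexity gives $\Theta(t+s,X^\nu_s)\ge\Theta(T,x)-\Theta_x(T,x)(|L_s|+|\nu|_\eps)$. If $\eps\Theta_x(T,x)\le\alpha\e^{-r\eps}$, the choice $\tau=\eps$ yields $u(t,x)\ge\eps\e^{-r\eps}\Theta(T,x)-C\eps^{3/2}$. This is positive for small $\eps$, so $a\le\underline\Theta$.

Next, $u_j(x)\le T\,\E[\Theta^+(0,x+L^*)]$, which tends to $0$ as $x\to-\infty$. Since each $u_j$ is $\alpha$-Lipschitz, the number $\epsilon(x)\coloneqq\sup\{u_j(x+y)/y^2:N\ge1,\ j\le N,\ |y|\ge1\}$ also tends to $0$. Let $I$ be the first $j$ such that $f_{k+j}(x+L_{j\Delta})\le0$ or $|L_{j\Delta}|\ge1$. For all sufficiently negative $x$ we have $\Theta\le-c$ below $x+1$. Using $u_j\le f_j^+$ and \eqref{eq:wald}, we find
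\[
u_k(x)\le-c\,\e^{-rT}\E[I\Delta]+\epsilon(x)\E[L_{I\Delta}^2]\le0
\]
for all $x$ below a level that does not depend on $k$ or $N$. Hence $a(0)>-\infty$.
\end{proof}

By convexity, if $(t_k,x_N)\to(t,x)$ as $N\to\infty$, then
\begin{equation}\label{eq:wconv}
w(t,x-)\le\liminf_N w_k(x_N)\le\limsup_N w_k(x_N)\le w(t,x).
\end{equation}
Consequently, for large $N$, we have $f_k(x)>0$ at all points $(t_k,x)$ of a given compact subset of $\cC$, and $w_k(x)<\alpha$ at all such points of a given compact subset of $\cI$. We call $(t_k,x)$ \emph{free} if both inequalities hold. At a free point there is equality in \eqref{eq:wk}.

The set $\cM$ is closed in $\R^2$. Let $\sigma^\eta(z)$ be the entry time of $Z^z$ into the closed $\eta$-neighbourhood of $\cM$. By (L2), a.s.\ as $\eta\downarrow0$,
\begin{equation}\label{eq:qlc}
\sigma^\eta\uparrow\sigma_*,\qquad\text{and}\qquad L_{\sigma^\eta}\to L_{\sigma_*}\ \text{ on }\{\sigma_*<\infty\}.
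\end{equation}
The next lemma is the source of our lower bounds on both $v_{xx}$ and $-v_{tx}$.

\begin{lemma}\label{lem:super}
Let $z=(t,x)$ and $\kappa\in(0,1]$ be such that $B\coloneqq\{z'\in[0,\infty)\times\R:|z'-z|\le2\kappa\}\subset\cC$. Let $\lambda>0$. Suppose that for all large $N$ there are Borel functions $\varphi_j\ge0$ with
\[
\varphi_j(y)\ge\lambda\Delta+Q\varphi_{j+1}(y)\qquad\text{at all free points }(t_j,y)\in B.
\]
Then $\liminf_N\varphi_{\lceil t/\Delta\rceil}(x)\ge c_\kappa\lambda H(z)$, where $c_\kappa>0$ does not depend on $z$ or $\lambda$.
\end{lemma}

\begin{proof}
Let $k=\lceil t/\Delta\rceil$ and $\theta=\sigma^\eta(z)\wedge\rho_\kappa$. If $j\Delta<\theta$ and $N$ is large, then $(t_{k+j},x+L_{j\Delta})$ lies in $B$ at distance at least $\eta/2$ from $\cM$. These points belong to a fixed compact subset of $\cC\cap\cI$, so they are free for large $N$. Optional stopping at $\lceil\theta/\Delta\rceil$ gives $\varphi_k(x)\ge\e^{-r}\lambda\E[\theta]$. Let $N\to\infty$ and then $\eta\downarrow0$, and use \eqref{eq:qlc} and \eqref{eq:loc}.
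\end{proof}

\section{Failure of smooth-fit at the boundary \texorpdfstring{$b$}{b}}\label{sec:fail}

\begin{proposition}\label{prop:xx}
For each compact $\cK\subset\cC$ there is $c>0$ such that
\begin{equation}\label{eq:xx}
w(t,x')-w(t,x)\ge c\int_x^{x'}H(t,y)\,\ud y\qquad\text{whenever }\{t\}\times[x,x']\subset\cK.
\end{equation}
\end{proposition}

\begin{proof}
For $\delta\in(0,1)$ let $\varphi_j(y)=w_j(y)-w_j(y-\delta)\ge0$. If $(t_j,y)$ is free, then \eqref{eq:wk} is an equality at $y$ and an inequality at $y-\delta$. Since $\Theta_{xx}>0$, Lemma \ref{lem:super} applies with $\lambda=c\delta$, uniformly on $\cK$. Together with \eqref{eq:wconv} it gives $w(t,y)-w(t,(y-\delta)-)\ge c\delta H(t,y)$ on $\cK$. Integrate over $y\in[x+\delta,x']$. Since $w(t,\cdot)$ is non-decreasing, the integral of the left-hand side is at most $\delta(w(t,x')-w(t,x))$. Divide by $\delta$ and let $\delta\downarrow0$.
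\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic} {\rm iii)}]
We have $b\ge a>-\infty$. If $b(t)=\infty$, then $H(t,\cdot)\equiv1$. For fixed small $\kappa$ and large $x$, Lemma \ref{lem:super} with $\varphi_j=w_j$ then gives $\alpha\ge c_\kappa\Theta_x(T,x-2\kappa)$. This is impossible as $x\to\infty$, so $b$ is finite.

Since $\cM$ is closed and does not meet $\{T\}\times\R$, the function $b$ is left-continuous and $b(T-)=\infty$. Suppose that $b(t)<x<x'<b(t+)$. Then $\{t\}\times[x,x']\subset\cC$, and $H(t+\eps,y)\ge\E[\rho_\kappa]>0$ for $y\le x'$ and small $\eps>0$, where $\kappa=1\wedge(b(t+)-x')$. By \eqref{eq:xx}, $w(t+\eps,x)\le\alpha-c$. But $u(t,\cdot)$ has derivative $\alpha$ near $x$, so convexity gives $w(t+\eps,x)\to\alpha$. This contradiction shows that $b$ is continuous.
\end{proof}

The boundary travels an infinite distance in finite time, whereas a process of bounded variation initially moves at the finite speed $d$. This is why smooth-fit fails.

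\begin{proof}[Proof of Theorem \ref{thm:main} {\rm i)}]
For $y>b(0)\vee\underline\Theta$ let $\vartheta(y)\coloneqq\max\{t:b(t)=y\}\in(0,T)$. This function is increasing, so it is differentiable a.e.\ and $\int\vartheta'(y)\,\ud y\le T$. Outside a set of measure at most $d^+T$, therefore, $\vartheta'(y)$ is finite and $d^+\vartheta'(y)<1$.

Fix such a $y$, put $t=\vartheta(y)$, and choose $m>d^+$ with $m\vartheta'(y)<1$. We have $(t,y)\in\cC$ because $y>\underline\Theta$. For small $s>0$ we have $\vartheta(y+ms)<t+s$. Hence there is $s_0\in(0,1)$ such that $b(t+s)\ge y+ms$ for $0\le s\le2s_0$. If $0\le\eps\le s_0$ and $x<y+m\eps$, it follows that
\[
\sigma_*(t+\eps,x)\ge s_0\wedge\tau_{m,0}.
\]
The right-hand side is a.s.\ positive by (L1), and it does not depend on $\eps$ or $x$. Applying \eqref{eq:xx} at time $t+\eps$ on $[y-\delta,y+m\eps]$ gives $\alpha-w(t+\eps,y-\delta)\ge c(\delta+m\eps)$. This proves \eqref{eq:kink}. Since $w=\alpha$ on $[0,t]\times[y,\infty)$, neither partial derivative of $w$ exists at $(t,y)$.
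\end{proof}

\section{Differentiability of \texorpdfstring{$v$ and $v_x$}{v and vx}}\label{sec:C1}

Throughout this section, Assumption \ref{ass:2} and condition (D) hold. By (L1), condition (D) is automatic when $L$ has unbounded variation. We begin with the boundary $a$.

\begin{lemma}\label{lem:a}
Let $z_0=(t_0,x_0)\in\cS$ with $t_0<T$. The Lipschitz constant of $u$ on $\{|z-z_0|<\kappa\}$ tends to $0$ as $\kappa\downarrow0$.
\end{lemma}

\begin{proof}
For $0<\eps\le1\wedge\frac12(T-t_0)$ let $\varphi(t,x)$ be either $\eps^{-1}(u(t,x)-u(t,x-\eps))$ or $\eps^{-1}(u(t,x)-u(t+\eps,x))$. Iterate \eqref{eq:wk} and integrate in $x$, or iterate \eqref{eq:uk} and sum over $k$. Using $w_k\le\alpha$ and $u_{N-1}\le C\Delta(1+x^2)$ and letting $N\to\infty$, we obtain
\[
0\le\varphi(t,x)\le C(1+x^2),\qquad\varphi(t,x)\le Cs(1+|x|)+\E[\varphi(t+s,x+L_s)],
\]
for $t+s+\eps<T$, with $C$ independent of $\eps$. Moreover, $\varphi=0$ on $\{t\ge t_0,\ x\le x_0\}$.

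Fix a small $\eta>0$. By (D) and right-continuity there are $0<\kappa<s_1<\dots<s_n\le\eta$ such that the event $A=\{\min_iL_{s_i}\ge-\kappa\}$ has probability less than $\eta$. Let $\theta$ be the first $s_i$ with $L_{s_i}<-\kappa$, and $\theta=s_n$ on $A$. If $|z-z_0|<\kappa$, then $\varphi(Z^z_\theta)=0$ outside $A$. Discrete optional stopping gives $\varphi(z)\le C\eta+C\,\E[(1+(L^*)^2)\ind_A]$. This bound is independent of $\eps$ and tends to $0$ with $\eta$.
\end{proof}

In particular $a<b$ and $\cM\subset\cC$. Let $\cS_0$ be the closure of $\cS\cap\{t<T\}$. The closed sets $\cS_0\subset\{x\le\underline\Theta\}$ and $\cM\subset\{x\ge b(0)\}$ are disjoint, so they are at positive distance.

The process may jump from $b$ to the vicinity of $a$, where we have no bound on the derivatives of $w$. We handle this with an estimate on the transition density. Its proof uses the usual separation of small and large jumps (cf.\ \cite{Pic}).

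\begin{lemma}\label{lem:p}
The variable $L_s$ has a density $p(s,y)$ which is smooth on $(0,\infty)\times\R$. For each $\kappa>0$, $p$ and each of its derivatives are bounded on $\{0<s\le T,\ s+|y|\ge\kappa\}$. Moreover, $p(0+,y)=0$ for $y\ne0$.
\end{lemma}

\begin{proof}
Fix $\kappa>0$ and an order $n$. Let $0\le\chi\le1$ be smooth, equal to $1$ near $0$ and supported in $[-\eta,\eta]$. Write $L=Y+Y'$ with independent terms, where $Y'$ is compound Poisson with L\'evy density $\tilde\varpi=(1-\chi)\varpi$, of total mass $\lambda$. Constants below may depend on $\eta$.

The exponent of $Y$ has real part at least $c|\xi|^\gamma-C$ and modulus at most $C(1+\xi^2)$. By Fourier inversion, $Y_s$ has a smooth density $q(s,y)$ whose derivatives of order at most $n+1$ are bounded by $Cs^{-A}$ for $s\le T$, where $A=(2n+3)/\gamma$. The jumps of $Y$ are bounded by $\eta$, so $\log\E[\e^{\xi Y_s}]\le Cs(1+\xi^2)\e^{\eta|\xi|}$. Taking $|\xi|=\log(1/s)/(2\eta)$ gives $\P(|Y_s|>\kappa/2)\le Cs^{\kappa/(4\eta)}$.

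On a square of side $l\le1$ we have the interpolation inequality
\[
\max_{i\le n}\|\nabla^iq\|_\infty\le C\big(l^{-n-2}\|q\|_{L^1}+l\,\|\nabla^{n+1}q\|_\infty\big).
\]
Apply it on $[s,s+l]\times[y,y+l]$ with $l=s^{A+1}$, $|y|\ge\kappa$ and $s$ small. Choose $\eta$ so that $\kappa/(4\eta)\ge(A+1)(n+2)+1$. Then $q$ and its derivatives up to order $n$ are $O(s)$, uniformly in $|y|\ge\kappa$.

Finally, $p(s,\cdot)=\e^{-\lambda s}\sum_{i\ge0}\frac{s^i}{i!}\,q(s,\cdot)*\tilde\varpi^{*i}$. For $i\ge1$, each derivative of $\tilde\varpi^{*i}$ is bounded by $C\lambda^{i-1}$. Differentiating $q(s,\cdot)*\tilde\varpi^{*i}$ in $s$ amounts to applying the generator of $-Y$ to $\tilde\varpi^{*i}$. Hence the sum over $i\ge1$ is $O(s)$ and has bounded derivatives of all orders. Since $\kappa$ and $n$ are arbitrary, the lemma follows.
\end{proof}

Let $G(s,y)\coloneqq\e^{-rs}p(s,y)\ind_{\{s>0\}}$ and $\Gamma(z)\coloneqq\E[\int_0^{(T-t)^+}\e^{-rs}\Theta_x(Z^z_s)\,\ud s]$.

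\begin{proposition}\label{prop:rep}
There are a measure $\mu$ on $\cS_0$, with $\mu([t,t']\times\R)\le K(t'-t)$, and a Borel function $0\le\ell\le\Theta_x\ind_\cM$ such that the functions
\[
\Phi(z)\coloneqq\Gamma(z)-\alpha-\int G(z'-z)\,\mu(\ud z'),\qquad U(z)\coloneqq\E\Big[\int_0^\infty\e^{-rs}\ell(Z^z_s)\,\ud s\Big]
\]
have the following properties.
\begin{itemize}
\item[i)] $\Phi\in C^1(\cC)$. Locally in $\cC$, $\nabla\Phi$ is Lipschitz in $t$ and has two bounded $x$-derivatives. On any subset of $[0,\infty)\times\R$ at positive distance from $\cS_0$, $\Phi$ is locally Lipschitz with constant $C(1+|x|)$.
\item[ii)] $U-\Phi=\alpha-w$ on $\cC$, and $U-\Phi=\alpha$ on $\{t\ge T\}$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:wk}, $w_k=\partial f_k-A_k-B_k$, where $A_k=\ind_{\{f_k<0\}}\partial f_k$ and $B_k=\ind_{\{f_k\ge0\}}(\partial f_k-\alpha)^+$. Hence
\begin{equation}\label{eq:duh}
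w_k=\sum_{j=k}^{N-1}Q^{j-k}\big(\Delta\Theta_x(t_j,\cdot)-A_j-B_j\big).
\end{equation}
We have $\int A_j\,\ud y=\sup f_j^-\le K\Delta$ and $0\le B_j\le\Delta\Theta_x(t_j,\cdot)$. Along a subsequence, the measures $\sum_j\delta_{t_j}\otimes A_j\,\ud y$ and $\sum_j\delta_{t_j}\otimes B_j\,\ud y$ converge vaguely to limits $\mu$ and $\ell\,\ud s\,\ud y$, with $\mu([t,t']\times\R)\le K(t'-t)$ and $0\le\ell\le\Theta_x$. For large $N$, $A_j$ vanishes on any given compact subset of $\cC$, and $B_j$ on any given compact subset of $\cI$. So $\mu$ is carried by $\cS_0$ and we may take $\ell=0$ outside $\cM$.

To prove i), note that for $t<T$,
\[
\nabla\Gamma(z)=\E\Big[\int_0^{T-t}\e^{-rs}\nabla\Theta_x(Z^z_s)\,\ud s\Big]-\big(\e^{-r(T-t)}\E[\Theta_x(T,x+L_{T-t})],\,0\big).
\]
Thus $\Gamma$ has the stated properties by Assumption \ref{ass:1}. By Lemma \ref{lem:p}, away from the origin $G$ is Lipschitz, and it has bounded derivatives on either side of $\{s=0\}$. Since $\mu$ charges no line $\{t\}\times\R$, its potential is $C^1$ off $\cS_0$. At a positive distance from $\cS_0$, the gradient of the potential is bounded and has two bounded $x$-derivatives. This gradient is also Lipschitz in $t$, because the jump of $\partial_sG$ contributes at most $C\mu([t,t']\times\R)$ to its increment between $t$ and $t'$.

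To prove ii), integrate \eqref{eq:duh} against $\phi\in C_c(\R)$ and let $t_k\to t$. The measures on the right are tested against the function $\e^{-r(s-t_k)}\E[\phi(y-L_{s-t_k})]$ on $\{s\ge t_k\}$. This function is uniformly continuous there and bounded by $C\,\P(L^*\ge|y|-C)$. The bound vanishes at infinity and is integrable against $(1+|y|)\,\ud y$. Since the limit measures do not charge $\{s=t\}$, we may pass to the limit. We obtain $w(t,\cdot)=(\Phi+\alpha-U)(t,\cdot)$ a.e., for every $t$.

The function $U(z)=\int G(z'-z)\ell(z')\,\ud z'$ is continuous, because $\ell$ has linear growth and $(1+|y|)G$ is integrable on $\{s\le T\}$. Since $w(t,\cdot)$ is right-continuous, the identity holds everywhere in $\cC$. For $t\ge T$ we have $U=0$ and $\Phi=-\alpha$.
\end{proof}

Thus $U$ behaves like the value of a stopping problem with gain $\Phi$ and no absorption at $a$.

\begin{proposition}\label{prop:grad}
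The function $w$ is locally Lipschitz in $\cC$, and for a.e.\ $z\in\cC$,
\begin{equation}\label{eq:grad}
\nabla w(z)=\nabla\Phi(z)-\E\big[\e^{-r\sigma_*}\nabla\Phi(Z^z_{\sigma_*})\ind_{\{\sigma_*<\infty\}}\big].
\end{equation}
On each compact subset of $\cC$ we have $|\nabla w|\le CH$ a.e. The boundary $b$ is locally Lipschitz on $[0,T)$.
\end{proposition}

\begin{proof}
Let $\sigma=\sigma_*(z)$, which is at most $T$ when it is finite. Since $\ell\ge0$, the strong Markov property gives $U(z')\ge\E[\e^{-r\sigma}U(Z^{z'}_\sigma)\ind_{\{\sigma<\infty\}}]$. Equality holds for $z'=z$, because $\ell=0$ outside $\cM$. We have $U=\Phi$ on $\cM$ and $U\ge\Phi$ off $\cS_0$. Hence, if $|z'-z|$ is less than half the distance between $\cM$ and $\cS_0$,
\[
U(z')-U(z)\ge\E\big[\e^{-r\sigma}\big(\Phi(Z^z_\sigma+z'-z)-\Phi(Z^z_\sigma)\big)\ind_{\{\sigma<\infty\}}\big].
\]
The integrand is bounded in absolute value by $C(1+|x|+L^*)|z'-z|$. Exchanging $z$ and $z'$ shows that $U$, and therefore $w$, is locally Lipschitz in $\cC$. At a point where $U$ is differentiable, letting $z'\to z$ from opposite directions gives \eqref{eq:grad}.

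Let $z$ range over a compact subset of $\cC$, and put $F=\nabla\Phi$ and $\theta=\sigma\wedge T$. We claim that
\[
\big|\e^{-r\sigma}F(Z^z_\sigma)\ind_{\{\sigma<\infty\}}-F(z)-F_x(z)L_\theta\big|\le C(\theta+L_\theta^2).
\]
If $\theta+|L_\theta|$ is below a small fixed $\kappa$, then $\sigma=\theta$ and the claim follows from Taylor's formula and Proposition \ref{prop:rep} i). Otherwise the left-hand side is at most $C(1+|L_\theta|)$, which again gives the claim. Taking expectations and using \eqref{eq:wald}, we get $|\nabla w(z)|\le C\,\E[\theta]\le CH(z)$.

By \eqref{eq:xx}, $w_x\ge cH$ a.e. Hence there is $M$ such that $w_t+Mw_x\ge0$ a.e.\ near any given compact piece of the graph of $b$. So $w(t+s,b(t)+Ms)\ge\alpha$ for small $s>0$, that is, $b(t+s)\le b(t)+Ms$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} {\rm ii)}]
We first show that the right-hand side of \eqref{eq:grad} is continuous in $\cC$. Let $z_n\to z$, $\sigma_n=\sigma_*(z_n)$ and $\sigma=\sigma_*(z)$. Since $b$ is locally Lipschitz, (L1) and the strong Markov property show that, a.s.\ on $\{\sigma<\infty\}$, the process $Z^z$ is strictly above $b$ at times arbitrarily soon after $\sigma$. Thus $\limsup\sigma_n\le\sigma$. Also $\sigma_n\ge\sigma^\eta(z)$ once $|z_n-z|\le\eta$, so $\sigma_n\to\sigma$ a.s.\ by \eqref{eq:qlc}.

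If $\sigma=\infty$, then $\sigma_n=\infty$ for large $n$, because finite values are at most $T$. If $\sigma<\infty$ and $L$ jumps at $\sigma$, then \eqref{eq:qlc} forces $\sigma^\eta=\sigma$ for small $\eta$, so that $\sigma_n\ge\sigma$ for large $n$. Hence $L_{\sigma_n}\to L_\sigma$ a.s.\ on $\{\sigma<\infty\}$, whether or not $L$ jumps at $\sigma$. Dominated convergence gives the required continuity. Since $w$ is locally Lipschitz, $w\in C^1(\cC)$. In $\inter(\cS)$ we have $w=0$.

It remains to treat $u$. We claim that near any $z_0=(t_0,x_0)$ with $t_0<T$, and for any $\eta>0$, $u$ is the sum of a $C^1$ function and an $\eta$-Lipschitz function. For $z_0\in\cS$ this is Lemma \ref{lem:a}. For $z_0\in\cC$ write $u(t,x)=u(t,x_1)+\int_{x_1}^xw(t,y)\,\ud y$ with $x_1\in(a(t_0),x_0)$. The integral is $C^1$ near $z_0$. By Lemma \ref{lem:a}, the first term is $\eta$-Lipschitz near $t_0$ if $x_1$ is close to $a(t_0)$. The claim shows that the a.e.\ gradient of $u$ has essential oscillation zero at every point. Hence it has a continuous version, and $u\in C^1([0,T)\times\R)$.
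\end{proof}

\section{The rate of smooth-fit at the boundary \texorpdfstring{$b$}{b}}\label{sec:rate}

To obtain lower bounds at \emph{every} point of $b$, we must show that its speed never vanishes. The argument for Proposition \ref{prop:xx} does not apply to $-w_t$, because $\Theta_{tx}$ may be identically zero. The jumps of $L$ supply the missing source term.

\begin{proposition}\label{prop:tx}
Under the assumptions of Theorem \ref{thm:rate}, $-w_t\ge cH$ a.e.\ on each compact subset of $\cC$.
\end{proposition}

\begin{proof}
Let $\varphi_k=(w_k-w_{k+1})/\Delta\ge0$. By \eqref{eq:wk} and $\Theta_{tx}\le0$, at a free point $(t_k,x)$ we have
\begin{equation}\label{eq:phi}
\varphi_k(x)\ge Q\varphi_{k+1}(x)\ \text{ if }k\le N-2,\qquad\varphi_k(x)=\Theta_x(t_k,x)\ \text{ if }k=N-1.
\end{equation}

{\bf Step 1.} We show that each $\hat z=(\hat t,\hat x)\in\cC\cap\cI$ has a neighbourhood in which $\varphi_k(x)\ge c>0$ for all large $N$. The set $\cO=\cI\cap(\cC\cup\{x>\underline\Theta\})$ is open in $[0,T]\times\R$, and all its time sections are non-empty intervals. So there is a continuous path $\phi$ with $\phi(0)=0$ such that $(\hat t+s,\hat x+\phi(s))\in\cO$ for $s\le T-\hat t$. Let $\cK\subset\cO$ be a compact neighbourhood of this curve. Since $f_k>0$ above $\underline\Theta$, all points $(t_k,x)\in\cK$ with $k<N$ are free for large $N$.

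By (L3) there is an event $A$ of positive probability on which $Z^z$ stays in $\cK$ until the horizon, for all $z$ near $\hat z$. Start from such a point $(t_k,x)$ and iterate \eqref{eq:phi} until the first point which is not free. This gives $\varphi_k(x)\ge\e^{-rT}\P(A)\min_\cK\Theta_x$.

{\bf Step 2.} It suffices to prove the proposition near a given $z_0=(t_0,x_0)\in\cC$. We may assume $x_0\le b(t_0)$, since $H=0$ on $\cM$. By (J) there is $y_1<0$ in the support of $\Pi$ such that $\hat z=(t_0,x_0+y_1)\in\cC\cap\cI$. Let $\kappa$ be small and $|(t_j,y)-z_0|\le3\kappa$. On the event $\{|L_\Delta-y_1|<\kappa\}$, the point $(t_{j+1},y+L_\Delta)$ lies in the neighbourhood of Step 1 and below the level $x_0+y_1/2$. For large $N$ this event has probability at least $c\Delta$, because $\Delta^{-1}\P(L_\Delta\in\cdot)\to\Pi$ vaguely on $\R\setminus\{0\}$ \cite[Cor.\ 8.9]{Sato}.

By \eqref{eq:phi}, the functions $\tilde\varphi_j=\varphi_j\ind_{(x_0+y_1/2,\infty)}$ therefore satisfy $\tilde\varphi_j(y)\ge c\Delta+Q\tilde\varphi_{j+1}(y)$ at all free points within distance $3\kappa$ of $z_0$. Lemma \ref{lem:super} gives $\liminf_N\varphi_{\lceil s/\Delta\rceil}(x)\ge cH(s,x)$ for $|(s,x)-z_0|\le\kappa$. Integrate over $s\in[t,t']$. Since $w$ is continuous in $\cC$, Fatou's lemma and \eqref{eq:wconv} give $w(t,x)-w(t',x)\ge c\int_t^{t'}H(s,x)\,\ud s$.
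\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Propositions \ref{prop:xx}, \ref{prop:grad} and \ref{prop:tx} give \eqref{eq:comp} and the upper bound on the increments of $b$. Fix $T''\in(T',T)$. By \eqref{eq:comp} there is $m>0$ with $w_t+mw_x\le0$ a.e.\ near the graph of $b$ over $[0,T'']$. So $w(t+s,x+ms)\le w(t,x)<\alpha$ for $x$ slightly below $b(t)$ and small $s$. Hence $b(t+s)\ge b(t)+ms$, and the first part of \eqref{eq:rate} holds on $[0,T'']$.

Suppose that $ms\le b(t+s)-b(t)\le Ms$ for $s\le s_0$, where $s_0\in(0,1]$. For $t\le T'$ we may take $s_0=1\wedge(T''-T')$. For $y>0$ we then have $\tau_{m,y/2}\wedge s_0\le\sigma_*(t,b(t)-y)\wedge s_0\le\tau_{M,y}\wedge s_0$, and so
\begin{equation}\label{eq:HV}
s_0V_m(y/2)\le H(t,b(t)-y)\le s_0^{-1}V_M(y).
\end{equation}
Each $V_m$ is non-decreasing, and it is subadditive by the strong Markov property. Averaging \eqref{eq:HV} over $y\in(0,\delta)$ and using \eqref{eq:xx} gives $D(t,\delta)\ge cV_m(\delta)$. The proof of Proposition \ref{prop:grad}, with increments in $x$ only, gives $w_x(t,\cdot)\le CH(t,\cdot)$ a.e.\ for every fixed $t$. Hence $D(t,\delta)\le CV_M(\delta)$.
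\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
All the processes below are symmetric with infinite L\'evy measure, so (J) holds, and (D) follows from Blumenthal's zero-one law. They satisfy Assumption \ref{ass:2}, since $\varpi\ge\varpi_\beta$ implies $\operatorname{Re}\psi(\xi)\ge c|\xi|^\beta$ for large $|\xi|$.

{\bf Part i).} Here $L$ has bounded variation and $d=0$. By (L1), $V_m(\delta)\ge V_m(0)>0$ for $m>0$. The claim follows from \eqref{eq:comp} and \eqref{eq:HV}.

In the other parts $L$ has unbounded variation, so \eqref{eq:BM} holds and we need only estimate $V_m$. Let $\overline Y$ be as in (L4) for $Y_s=L_s-ms$, with $m>0$. Then $\P(\overline Y\le\delta)=\E[1-\e^{-\tau_{m,\delta}}]\asymp V_m(\delta)$. By monotonicity and subadditivity, $\E[\e^{-\overline Y/\delta}]=\int_0^\infty\e^{-y}\P(\overline Y\le y\delta)\,\ud y\asymp V_m(\delta)$. Hence
\begin{equation}\label{eq:WH}
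-\log V_m(\delta)=\int_0^1\Psi(s,\delta)\frac{\ud s}{s}+O(1),\qquad\Psi(s,\delta)\coloneqq\E\big[1-\e^{-(L_s-ms)^+/\delta}\big].
\end{equation}
Let $\Lambda(y)=\int(1\wedge x^2/y^2)\,\Pi(\ud x)$. Separating the jumps larger than $y$ and using symmetry gives $\E[1\wedge L_s^2/y^2]\le s\Lambda(y)$. Therefore
\begin{equation}\label{eq:Psi}
\Psi(s,\delta)\le\sqrt{s\Lambda(\delta)}\qquad\text{and}\qquad\Psi(s,\delta)\le\P(L_s>ms)\le s\Lambda(ms)\le C_m\,s\Lambda(s).
\end{equation}

{\bf Parts ii) and iii).} We have $\Lambda(\delta)\le C\delta^{-\beta}$, so the interval $(0,\delta^\beta)$ contributes $O(1)$ to \eqref{eq:WH}. As $s\downarrow0$, $s^{-1/\beta}L_s$ converges in law to a symmetric $\beta$-stable variable, which is standard Cauchy if $\beta=1$. Thus $\Psi(s,\delta)\to\varrho$ as $s\to0$ and $s/\delta^\beta\to\infty$, where $\varrho=\frac12$ if $\beta>1$ and $\varrho=\frac12-\frac1\pi\arctan m$ if $\beta=1$. Since $0\le\Psi\le1$, we get $V_m(\delta)=\delta^{\beta\varrho+o(1)}$. Part iii) now follows from \eqref{eq:rate}.

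For part ii), note that $\dot b(t)>0$ wherever it exists. The second half of the proof of Theorem \ref{thm:rate} applies at such a $t$ with any $0<m<\dot b(t)<M$, and this gives the exponent. Since $b$ is locally Lipschitz and $b(T-)=\infty$, its derivative is unbounded, so the exponents have infimum $0$. Now $D(t,\delta)$ is an average of $v_{xx}$, and $v_{xx}=v_{tx}=0$ on the graph of $b$. Together with \eqref{eq:comp}, this excludes every H\"older exponent for both derivatives.

{\bf Part iv).} Choose $l_1\le1$ and $0<l_{k+1}\le l_k/2$ such that $\omega(l_k)\le\e^{-k^2}$. Take a non-zero $\phi\in C_c^\infty((1,2))$ with $\phi\ge0$. Let $L$ be the symmetric pure-jump process with L\'evy density
\[
\varpi(y)=\varpi_{1/2}(y)+\sum_{k\ge1}l_k^{-2}\phi(|y|/l_k).
\]
Each term of the sum contributes the same positive amount to $\int|y|\varpi\,\ud y$, and $Cl_k$ to $\int y^2\varpi\,\ud y$. So $L$ is square-integrable and has unbounded variation. Only finitely many terms are non-zero outside a given neighbourhood of $0$, so Assumption \ref{ass:2} holds.

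Let $n(\delta)=\#\{k:l_k>\delta\}$. We have $\Lambda(y)\le Cy^{-1/2}+C\sum_k\min\{l_k^{-1},l_ky^{-2}\}$, and hence
\[
\delta\Lambda(\delta)+\int_\delta^1\Lambda(s)\,\ud s\le C+C\sum_k\min\{1,l_k/\delta\}\le C(1+n(\delta)).
\]
In \eqref{eq:WH}, use the first bound of \eqref{eq:Psi} for $s<\delta$ and the second for $s\ge\delta$. This gives $V_m(\delta)\ge\e^{-C_m(1+n(\delta))}$. On the other hand, $\omega(\delta)\le\e^{-n(\delta)^2}$ for $\delta<l_1$, and $n(\delta)\to\infty$. By \eqref{eq:rate}, $D(t,\delta)/\omega(\delta)\to\infty$ for every $t<T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} L.~Alili and A.E.~Kyprianou. Some remarks on first passage of L\'evy processes, the American put and pasting principles. {\em Ann.\ Appl.\ Probab.}, 15(3):2062--2080, 2005.

\bibitem{ACM} I.~Athanasopoulos, L.~Caffarelli, and E.~Milakis. Optimality in nonlocal time-dependent obstacle problems. {\em arXiv:2601.10417}, 2026.

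\bibitem{AD} F.~Aurzada and S.~Dereich. Small deviations of general L\'evy processes. {\em Ann.\ Probab.}, 37(5):2066--2092, 2009.

\bibitem{BD} A.~Bovo and T.~De~Angelis. On the saddle point of a zero-sum stopper vs.\ singular-controller game. {\em Stochastic Process.\ Appl.}, 182, 2025.

\bibitem{BDI} A.~Bovo, T.~De~Angelis, and E.~Issoglio. Variational inequalities on unbounded domains for zero-sum singular-controller vs.\ stopper games. {\em Math.\ Oper.\ Res.}, 50(1):277--312, 2025.

\bibitem{BM} A.~Bovo and A.~Milazzo. Global regularity of the value function in a stopper vs.\ singular-controller game. {\em arXiv:2506.19129}, 2025.

\bibitem{DP} T.~De~Angelis and G.~Peskir. Global $C^1$ regularity of the value function in optimal stopping problems. {\em Ann.\ Appl.\ Probab.}, 30(3):1007--1031, 2020.

\bibitem{DS} T.~De~Angelis and G.~Stabile. On Lipschitz continuous optimal stopping boundaries. {\em SIAM J.\ Control Optim.}, 57(1):402--436, 2019.

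\bibitem{FR} X.~Fern\'andez-Real and X.~Ros-Oton. The obstacle problem for the fractional Laplacian with critical drift. {\em Math.\ Ann.}, 371:1683--1735, 2018.

\bibitem{FRS} A.~Figalli, X.~Ros-Oton, and J.~Serra. Regularity theory for nonlocal obstacle problems with critical and subcritical scaling. {\em arXiv:2306.16008}, 2023.

\bibitem{HY} D.~Hern\'andez-Hern\'andez and K.~Yamazaki. Games of singular control and stopping driven by spectrally one-sided L\'evy processes. {\em Stochastic Process.\ Appl.}, 125(1):1--38, 2015.

\bibitem{LM} D.~Lamberton and M.~Mikou. The smooth-fit property in an exponential L\'evy model. {\em J.\ Appl.\ Probab.}, 49(1):137--149, 2012.

\bibitem{NY} K.~Noba and K.~Yamazaki. On singular control for L\'evy processes. {\em arXiv:2008.03021}, 2020.

\bibitem{Pic} J.~Picard. Density in small time for L\'evy processes. {\em ESAIM Probab.\ Stat.}, 1:357--389, 1997.

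\bibitem{RT} X.~Ros-Oton and C.~Torres-Latorre. Optimal regularity for supercritical parabolic obstacle problems. {\em Comm.\ Pure Appl.\ Math.}, 77, 2024.

\bibitem{Sato} K.~Sato. {\em L\'evy processes and infinitely divisible distributions}. Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
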